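# Generic uniqueness for an optimal control problem in photoacoustic tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bergounioux, Bonnefond, Haberkorn and Privat formulated the recovery of the absorption and diffusion coefficients in photoacoustic tomography as a penalized least squares problem for a coupled parabolic–hyperbolic system. They proved that a minimizer exists and left its uniqueness open. We assume that the sensors lie outside the body and that the Grüneisen coefficient is positive. We prove that the minimizer is unique and stable for a dense $G_\delta$ set of pairs (light sources, data), the sources ranging over all bounded functions of time and position in the body. This holds if and only if the recording time exceeds the time that sound needs to reach the sensors from the surface of the body. One experiment suffices, any positive weight of the total variation is allowed, the absorption need not be penalized, and the sound speed need not be continuous. The main ingredient is that one adjoint state, generated by a residual satisfying a sign condition, determines both coefficients among all admissible measurable ones. Under additional assumptions, we also obtain almost sure uniqueness and exhibit exceptional data with several minimizers.

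**Keywords:** Photoacoustic tomography; inverse problem; optimal control; generic uniqueness.

**AMS classification:** 49J20, 49K40, 35M33, 35R30

## 1 Introduction

In photoacoustic tomography, a body is illuminated and the absorbed light makes it expand. The resulting pressure wave is recorded outside the body, and the goal is to deduce from it the absorption coefficient $\mu_a$ and the diffusion coefficient $D$ of the tissues.

In [8], this experiment is modeled by a diffusion equation for the fluence coupled with a wave equation for the pressure. The coefficients are sought as minimizers of the least squares misfit over $s$ experiments plus a penalty $\alpha\|B\mu_a\|_{L^2}^2+\beta\,TV(D)$. Theorem 3.1 of [8] states that this problem, called $(\mathcal P)$, has at least one solution when $\alpha\geqslant0$ and $\beta>0$. Uniqueness is left open in [8, Remark 3.2], where it is expected to require $s\geqslant2$ and $\alpha>0$.

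Three lines of earlier work bear on this question.

- *Strong penalization or small residuals.* The closest work is that of Bergounioux and Schwindt [9], on uniqueness and stability for the same model. To the best of our knowledge, uniqueness has been obtained only for $\mu_a$, with $D$ given and $\alpha$ large. Conditions of a similar kind appear for other equations in [1, 18]. Without them, nonlinear tracking problems can have several global minimizers [10, 20].

- *Generic perturbations.* The methods of Stechkin [21], Baranger [7] and Ekeland and Lebourg [11] show that, for generic data, all minimizers produce the same observation. To deduce that they are equal, one needs an injective forward map or an additional perturbation of the penalty. The penalty in $(\mathcal P)$ is fixed, and injectivity for finitely many sources is not known.

- *Identifiability.* For the stationary light model, the coefficients can be recovered from internal data when they are regular enough [2, 5, 6] or piecewise constant [17]. These data must first be reconstructed acoustically throughout the body. For time-dependent diffusion with optical boundary measurements, one specially encoded illumination suffices when $D$ is Lipschitz [22]. These results do not cover the data or the admissible set of $(\mathcal P)$.

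In this paper we perturb the light sources as well as the data. Differentiating the optimal value with respect to the sources shows that, generically, all minimizers have the same *adjoint state* in the whole body. We then prove that, under a sign condition on the residual, this one function determines $\mu_a$ and $D$.

We assume throughout that the sensors are outside the body and that the Grüneisen coefficient is positive. Let $T$ be the recording time and $T_*$ the first arrival time of sound from the body to the sensors. Our main result, Theorem 3.2, says that for all $s\geqslant1$, $\alpha\geqslant0$ and $\beta>0$, Problem $(\mathcal P)$ has exactly one solution for generic sources and data when $T>T_*$, and never has a unique solution when $T\leqslant T_*$. In particular, sound need not have time to cross the body. The sources are perturbed in the whole class $L^\infty((0,T)\times\Omega)$ allowed in [8], and we make no uniqueness claim for a prescribed source.

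The differentiation of the optimal value follows the idea of [11]. The use of a large real Laplace parameter on finite-time data is familiar from Ikehata's enclosure method [15]. The logarithmic transform comes from the short-time asymptotics of Varadhan [23] and of Hino and Ramírez [13].

The paper is organized as follows. Section 2 recalls the model and studies the arrival time. Section 3.1 sets up the control problem and its perturbations, and Section 3.2 identifies the coefficients from one adjoint state. Generic uniqueness is proved in Section 3.3 and almost sure versions in Section 3.4. Section 4 shows that exceptional data exist.

## 2 The photoacoustic model

### 2.1 The direct problem

Let $\mathcal B\subset\mathbb R^d$, $d\geqslant2$, be an open ball, and let the body $\Omega\subset\subset\mathcal B$ be a connected open set with $\mathcal C^1$ boundary. Put $\mathcal Q=(0,T)\times\Omega$. The speed of light is $\nu>0$. The sound speed $c$ is measurable with $0<c_{\min}\leqslant c\leqslant c_{\max}$, and the Grüneisen coefficient $\Gamma$ is bounded and measurable. The sensors occupy a set $\omega$. We always assume that

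$$\omega\text{ is a nonempty open subset of }\mathcal B\setminus\Omega,\qquad \Gamma>0\text{ a.e. in }\Omega.\tag{2.1}$$

Given $0<\mu_a^{\min}<\mu_a^{\max}$ and $0<D^{\min}<D^{\max}$, the admissible set is

$$\mathcal U_{ad}=\{\mu=(\mu_a,D)\in L^\infty(\Omega)^2:\ \mu_a^{\min}\leqslant\mu_a\leqslant\mu_a^{\max},\ D^{\min}\leqslant D\leqslant D^{\max}\}.$$

We equip it with a metric inducing weak $L^2$ convergence of $\mu_a$ and strong $L^2$ convergence of $D$.

Let $A_\mu=-\operatorname{div}(D\nabla)+\mu_a$ on $\Omega$ and $L=-\operatorname{div}(c^2\nabla)$ on $\mathcal B$, both with Dirichlet conditions. For a light source $S\in L^2(\mathcal Q)$, the fluence $I$ and the time-integrated pressure $p$ solve

$$\begin{cases}\nu^{-1}\partial_tI+A_\mu I=S,& I(0)=0,\\ \partial_t^2p+Lp=\mathbb 1_\Omega\Gamma\mu_aI,& p(0)=\partial_tp(0)=0.\end{cases}\tag{2.2}$$

Set $X=L^\infty(\mathcal Q)$ and $Y=L^2((0,T)\times\omega)$, and define $\Lambda_\mu:L^2(\mathcal Q)\to Y$ by $\Lambda_\mu S=p|_{(0,T)\times\omega}$. Integration by parts gives $\Lambda_\mu^*r=q_2$, where

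$$\begin{cases}\partial_t^2q_1+Lq_1=\mathbb 1_\omega r,& q_1(T)=\partial_tq_1(T)=0,\\ -\nu^{-1}\partial_tq_2+A_\mu q_2=\Gamma\mu_aq_1,& q_2(T)=0.\end{cases}\tag{2.3}$$

This is the adjoint system (3.16)–(3.17) of [8].

### 2.2 Sensitivity analysis

**Lemma 2.1.** *The following hold, with constants independent of $\mu,\mu'\in\mathcal U_{ad}$ and of $S$.*

*i) $\sup_t\|p(t)\|_{L^2(\mathcal B)}\leqslant C\|S\|_{L^2(\mathcal Q)}$ and $\|\Lambda_\mu-\Lambda_{\mu'}\|\leqslant C\|\mu-\mu'\|_{L^\infty}$.*

*ii) The map $(\mu,S)\mapsto\Lambda_\mu S$ is continuous from $\mathcal U_{ad}\times X$ to $Y$.*

*iii) If $d\leqslant3$, there is $\gamma>0$ such that $\|p\|_{\mathcal C^\gamma([0,T]\times\overline{\mathcal B})}\leqslant C\|S\|_{L^2(\mathcal Q)}$.*

*Proof.* Item i) follows from the energy estimates for (2.2) and for the difference of two such systems. For fixed $S$, continuity in $\mu$ is [8, Theorem 2.2]. Together with i), this gives ii).

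For iii), multiplying the first equation by $\partial_tI$ yields $\|\partial_tI\|_{L^2(\mathcal Q)}\leqslant\nu\|S\|_{L^2(\mathcal Q)}$. Since $I(0)=0$, the function $\partial_tp$ solves the wave equation with zero Cauchy data and forcing $\mathbb 1_\Omega\Gamma\mu_a\partial_tI$. Hence $\partial_t^2p(t)$ and $Lp(t)$ are bounded in $L^2(\mathcal B)$. As $2>d/2$, the De Giorgi–Nash estimate [12, Theorem 8.29] bounds $p(t)$ in a Hölder space on $\overline{\mathcal B}$. Since $t\mapsto p(t)$ is Lipschitz in $L^2$, interpolation concludes the proof. □

### 2.3 The arrival time

We use finite speed of propagation in the following standard form.

**(FS)** *Let $\varphi\geqslant0$ be Lipschitz with $c|\nabla\varphi|\leqslant1$ a.e. Let $u$ be a finite energy solution of $\partial_t^2u+Lu=F$. If its Cauchy data vanish on $\{\varphi>0\}$ and $F=0$ on $\{t<\varphi(x)\}$, then $u=0$ on $\{t<\varphi(x)\}$.*

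Indeed, the energy identity bounds $\int e^{\lambda(\varphi-t)}(|\partial_tu|^2+c^2|\nabla u|^2)\,dx$ uniformly in $\lambda>0$.

Let $W(t)=\sin(t\sqrt L)/\sqrt L$. These operators are self-adjoint and uniformly bounded on $L^2(\mathcal B)$, and their Laplace transform is $(\lambda^2+L)^{-1}$. For a measurable set $E\subset\mathcal B$, define

$$\tau(E)=\sup\{t\geqslant0:\ \mathbb 1_\Omega W(t')\mathbb 1_E=0\text{ for all }t'\in[0,t]\},\qquad T_*=\tau(\omega).$$

Clearly $\tau(E\cup E')=\min(\tau(E),\tau(E'))$.

**Lemma 2.2.** *Let $E\subset\mathcal B\setminus\Omega$ be nonempty and open. If $0<c_1\leqslant c\leqslant c_2$ a.e. in $\mathcal B\setminus\Omega$, then*

$$\operatorname{dist}(E,\Omega)/c_2\leqslant\tau(E)\leqslant\operatorname{dist}(E,\Omega)/c_1.$$

*Proof.* The first inequality is (FS) with $\varphi=\min(\operatorname{dist}(\cdot,E),\operatorname{dist}(E,\Omega))/c_2$.

For the second, let $0<t<\tau(E)$ and $u_\lambda=\lambda^2(\lambda^2+L)^{-1}\mathbb 1_E$. This function is continuous and $0<u_\lambda\leqslant1$ in $\mathcal B$. As $\lambda\to\infty$, we have $u_\lambda\to\mathbb 1_E$ in $L^2(\mathcal B)$ and $e^{\lambda t}u_\lambda\to0$ in $L^2(\Omega)$. Thus $\varphi_\lambda=\min(t,-\lambda^{-1}\log u_\lambda)$ tends in measure to $0$ on $E$ and to $t$ on $\Omega$.

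Testing $(\lambda^2+L)u_\lambda\geqslant0$ with $\chi^2/u_\lambda$, where $\chi\in\mathcal C_c^\infty(\mathcal B)$, gives

$$\int c^2\chi^2|\nabla\log u_\lambda|^2\leqslant\lambda^2\int\chi^2+2\int c^2\chi\nabla\chi\cdot\nabla\log u_\lambda .$$

Hence $\limsup\|c\chi\nabla\varphi_\lambda\|_{L^2}\leqslant\|\chi\|_{L^2}$. A subsequence of $\varphi_\lambda$ therefore converges weakly in $H^1_{\rm loc}$ to a Lipschitz function $\varphi$ with $c|\nabla\varphi|\leqslant1$, equal to $0$ on $E$ and to $t$ on $\Omega$. The segment from $x\in E$ to a nearest point of $\overline\Omega$ lies in $\mathcal B\setminus\overline\Omega$, apart from its endpoint. So $t\leqslant\operatorname{dist}(x,\Omega)/c_1$. □

In particular $T_*<\infty$. The part of the sensors that is reached first is

$$\omega_*=\{x\in\overline\omega:\ \tau(\omega\cap B(x,\rho))=T_*\text{ for all }\rho>0\}.$$

If $U$ is an open set containing $\omega_*$, the compact set $\overline\omega\setminus U$ is covered by finitely many balls with $\tau(\omega\cap B(x,\rho))>T_*$. Consequently

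$$\tau(\omega\setminus U)>T_*\quad\text{and}\quad\tau(\omega\cap U)=T_*.\tag{2.4}$$

This also shows that $\omega_*\neq\emptyset$.

**Remark 2.1.** *If $c$ equals a constant $c_0$ outside $\Omega$, then $T_*=\operatorname{dist}(\omega,\Omega)/c_0$, and $\omega_*$ is the set of points of $\overline\omega$ nearest to $\Omega$. It is a single point if, for instance, $\Omega$ is convex and $\omega$ is a finite union of balls at positive distance from $\Omega$, one of them strictly nearer than the others.*

## 3 The inverse problem

### 3.1 The optimal control problem and its perturbations

Fix $s\geqslant1$, $\alpha\geqslant0$, $\beta>0$ and a bounded invertible operator $B$ on $L^2(\Omega)$. The sources $S=(S_k)$ and the measured pressures $y=(y_k)$ form a parameter $\theta=(S,y)$ in the Banach space $\Theta=X^s\times Y^s$. The problem of [8] is

$$(\mathcal P_\theta)\qquad\min_{\mu\in\mathcal U_{ad}}J(\theta,\mu),\qquad J(\theta,\mu)=\frac12\sum_{k=1}^s\|\Lambda_\mu S_k-y_k\|_Y^2+f(\mu),$$

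where $f(\mu)=\alpha\|B\mu_a\|^2_{L^2(\Omega)}+\beta\,TV(D)\in[0,\infty]$. The sublevel sets of $f$ are compact in $\mathcal U_{ad}$, by lower semicontinuity and the compact embedding of $BV(\Omega)$ in $L^1(\Omega)$.

We also need a variant whose cost is linear in the pressure near the final time. For $0\leqslant\eta<T$, let $E_\eta=(T-\eta,T)\times\omega$, with complement $E_\eta^c$ in $(0,T)\times\omega$. Set $J_\eta=\mathcal F_\eta+f$, where

$$\mathcal F_\eta(\theta,\mu)=\sum_{k=1}^s\Big(\frac12\int_{E_\eta^c}(\Lambda_\mu S_k-y_k)^2+\eta\int_{E_\eta}\Lambda_\mu S_k\Big).$$

Thus $J_0=J$. Let $M_\eta(\theta)$ be the set of minimizers of $J_\eta(\theta,\cdot)$, and define the residuals

$$r_k^\eta(\mu)=\mathbb 1_{E_\eta^c}(\Lambda_\mu S_k-y_k)+\eta\mathbb 1_{E_\eta}.$$

The derivative of $\mathcal F_\eta$ with respect to $\theta$ in a direction $e=(\phi,\psi)\in\Theta$ is

$$\partial_e\mathcal F_\eta(\theta,\mu)=\sum_{k=1}^s\Big(\langle\Lambda_\mu^*r_k^\eta(\mu),\phi_k\rangle_{L^2(\mathcal Q)}-\langle\mathbb 1_{E_\eta^c}r_k^\eta(\mu),\psi_k\rangle_Y\Big).\tag{3.1}$$

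It is continuous in $(\theta,\mu)$ by Lemma 2.1.

**Lemma 3.1.** *The set $M_\eta(\theta)$ is nonempty and compact. If $\theta_n\to\theta$ and $J_\eta(\theta_n,\mu^n)-\min J_\eta(\theta_n,\cdot)\to0$, then along a subsequence $\mu^n\to\mu\in M_\eta(\theta)$ and $f(\mu^n)\to f(\mu)$.*

*Proof.* By Lemma 2.1, $\mathcal F_\eta(\theta,\cdot)$ is bounded and continuous. Thus $J_\eta(\theta,\cdot)$ has compact sublevel sets, which gives the first assertion. Moreover $\mathcal F_\eta(\theta_n,\cdot)\to\mathcal F_\eta(\theta,\cdot)$ uniformly, so $(\mu^n)$ is a minimizing sequence for $J_\eta(\theta,\cdot)$. A subsequence converges to a minimizer $\mu$. Along it, both $J_\eta(\theta,\mu^n)$ and $\mathcal F_\eta(\theta,\mu^n)$ converge to their values at $\mu$, hence so does $f(\mu^n)$. □

A *random perturbation* is a series $\sigma=\sum_{j\geqslant1}\xi_je_j$, where $e_j\in\Theta$, $\sum\|e_j\|_\Theta<\infty$, and the $\xi_j$ are independent and uniform on $[0,1]$.

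**Lemma 3.2.** *Given $\eta$ and $\sigma$, there is a Borel set $N\subset\Theta$ such that $\mathbb P(\theta+\sigma\in N)=0$ for every $\theta\in\Theta$, and such that for $\theta\notin N$ each function $\partial_{e_j}\mathcal F_\eta(\theta,\cdot)$ is constant on $M_\eta(\theta)$.*

*Proof.* Let $N_j$ be the set of $\theta$ for which the $j$-th function is not constant, and let $N=\bigcup N_j$. By Lemma 3.1, the set where its oscillation on $M_\eta(\theta)$ is at least $1/n$ is closed. So $N_j$ is Borel.

The map $t\mapsto\mathcal F_\eta(\theta+te_j,\mu)$ is a polynomial of degree at most two, whose coefficient of $t^2$ is bounded by a constant $C$ independent of $\mu$. Put $V(t)=\min J_\eta(\theta+te_j,\cdot)$. Then $V(t)-Ct^2$ is concave, so $V$ is differentiable outside a countable set. At a point $t$ of differentiability, each $\mu\in M_\eta(\theta+te_j)$ provides a polynomial touching $V$ from above. Hence $\partial_{e_j}\mathcal F_\eta(\theta+te_j,\mu)=V'(t)$.

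Thus $N_j$ meets each line $t\mapsto\theta+te_j$ for at most countably many $t$. Conditioning on $(\xi_i)_{i\neq j}$ gives $\mathbb P(\theta+\sigma\in N_j)=0$. □

We call $\sigma$ a *random source* if $e_j=(\phi^j,0)$ and the $\phi^j$ span a dense subspace of $L^2(\mathcal Q)^s$. It can be chosen nonnegative and arbitrarily small. In this case (3.1) shows that

$$\text{for }\theta\notin N,\text{ the adjoint states }\Lambda_\mu^*r_k^\eta(\mu)\text{ do not depend on }\mu\in M_\eta(\theta).\tag{3.2}$$

Similarly, $\sigma$ is a *random datum* if $e_j=(0,\psi^j)$ and the $\psi^j$ span a dense subspace of $Y^s$.

### 3.2 Identification from one adjoint state

We say that $r\in Y$ is *signed* if there are $\eta\in(0,T)$ and an open set $U\supset\omega_*$ such that $r\geqslant\eta$ a.e. on $(T-\eta,T)\times(\omega\cap U)$, or if $-r$ has this property. The next theorem requires no bound on $TV(D)$.

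**Theorem 3.1.** *Assume $T>T_*$. Let $\mu^1,\mu^2\in\mathcal U_{ad}$ and $r^1,r^2\in Y$, with $r^1$ signed. If $\Lambda_{\mu^1}^*r^1=\Lambda_{\mu^2}^*r^2$, then $\mu^1=\mu^2$.*

*Proof.* Changing both signs if necessary, assume $r^1\geqslant\eta$ on $(T-\eta,T)\times\omega'$, where $\omega'=\omega\cap U$. Fix open sets $O\subset\subset O'\subset\subset O''\subset\subset\Omega$. It suffices to prove that $\mu^1=\mu^2$ in $O$. By (2.4),

$$\delta=\min\{\eta,\ T-T_*,\ \tau(\omega\setminus U)-T_*,\ \operatorname{dist}(O'',\partial\Omega)/c_{\max}\}>0 .$$

Write $A_i=A_{\mu^i}$. Constants below do not depend on the parameter $\lambda\geqslant1$.

**Step 1: Laplace transform.** Reverse time and set

$$h^1=\mathbb 1_{(0,\eta)\times\omega'}\,r^1(T-\cdot),\qquad h^2=\mathbb 1_{(0,T)\times\omega}\,r^2(T-\cdot).$$

Let $q^i$ and $z^i$ solve, for all $t>0$ and with zero initial data,

$$\partial_t^2q^i+Lq^i=h^i,\qquad\nu^{-1}\partial_tz^i+A_iz^i=\Gamma\mu_a^iq^i.$$

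By Duhamel's formula, $q^i$ is bounded in $L^2(\mathcal B)$ for $t>0$. Then $z^i$ is bounded in $H_0^1(\Omega)$, because $\|A_i^{1/2}e^{-\nu tA_i}\|$ is integrable on $(0,\infty)$.

The part of $r^1(T-\cdot)$ discarded in $h^1$ is supported where $t\geqslant\eta$ or $x\in\omega\setminus U$. Its wave vanishes in $\Omega$ up to time $T_*+\delta$. The hypothesis and (2.3) therefore give

$$z^1(t)=z^2(t)\quad\text{for }t<T_*+\delta.$$

Moreover, $q^i$ vanishes in $\Omega$ up to time $T_*$. Applying (FS) from that time, with $\varphi=\operatorname{dist}(\cdot,\mathcal B\setminus\Omega)/c_{\max}$, shows that $q^i=0$ on $(0,T_*+\delta)\times O''$.

Let $v^i$ and $Z^i$ be the Laplace transforms of $q^i$ and $z^i$ at $\lambda$. Then

$$v^i=(\lambda^2+L)^{-1}\widehat{h^i}(\lambda),\qquad(\lambda/\nu+A_i)Z^i=\Gamma\mu_a^iv^i.$$

Since $h^1\geqslant0$, we have $v^1\geqslant0$, and $Lv^1=-\lambda^2v^1\leqslant0$ in $\Omega$. Local boundedness of subsolutions [12, Theorem 8.17] gives $\sup_{O'}v^1\leqslant C\|v^1\|_{L^2(O'')}$. Altogether,

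$$\|Z^1-Z^2\|_{H^1(\Omega)}+\|v^1\|_{L^\infty(O')}+\|v^2\|_{L^2(O')}\leqslant Ce^{-\lambda(T_*+\delta)}.\tag{3.3}$$

**Step 2: a lower bound.** We claim that, along a sequence $\lambda\to\infty$,

$$Z^1\geqslant e^{-\lambda(T_*+2\delta/3)}\quad\text{in }O'.\tag{3.4}$$

Put $t_1=T_*+\delta/4$. Since $\tau(\omega')=T_*$, the operator $\mathbb 1_\Omega W(t)\mathbb 1_{\omega'}$ is nonzero for some $t<t_1$. By density and (2.1), there are a compact set $K\subset\Omega$ and functions $|a|\leqslant\mathbb 1_{\omega'}$, $|b|\leqslant\Gamma\mathbb 1_K$ such that the bounded continuous function $g(t)=\langle W(t)a,b\rangle$ is not identically zero on $[0,t_1]$.

Suppose that $e^{\lambda t_1}\hat g(\lambda)$ were bounded as $\lambda\to+\infty$. The entire function $\int_0^{t_1}e^{\lambda(t_1-t)}g(t)\,dt$ has exponential type and would be bounded on the real and imaginary axes. By the Phragmén–Lindelöf and Liouville theorems it would be constant. It tends to zero as $\lambda\to-\infty$, so $g$ would vanish on $[0,t_1]$, a contradiction. Hence $|\hat g(\lambda)|\geqslant e^{-\lambda t_1}$ along a sequence, to which we now restrict $\lambda$.

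For large $\lambda$ we have $\widehat{h^1}(\lambda)\geqslant\frac{\eta}{2\lambda}\mathbb 1_{\omega'}$. Since $(\lambda^2+L)^{-1}$ preserves positivity,

$$e^{-\lambda t_1}\leqslant|\langle(\lambda^2+L)^{-1}a,b\rangle|\leqslant\frac{2\lambda}{\eta}\int_K\Gamma v^1 .$$

As $\Omega$ is connected, the heat kernel of $A_1$ is continuous and strictly positive on $(0,\infty)\times\Omega\times\Omega$ [3]. Therefore, in $O'$,

$$Z^1\geqslant\nu\int_{\delta/8}^{\delta/4}e^{-\lambda t}e^{-\nu tA_1}(\Gamma\mu_a^1v^1)\,dt\geqslant\frac{e^{-\lambda\delta/4}}{C}\int_K\Gamma v^1\geqslant\frac{e^{-\lambda(T_*+\delta/2)}}{C\lambda}.$$

This proves (3.4) for large $\lambda$ in the sequence.

**Step 3: higher integrability of the logarithmic gradient.** Let $Z=e^{\lambda(T_*+2\delta/3)}Z^1$. By (3.3) and (3.4), $Z\geqslant1$ in $O'$, and $Z$ nearly solves both homogeneous equations:

$$(\lambda/\nu+A_i)Z=F_i\ \text{ in }O',\qquad\|F_1\|_{L^\infty(O')}+\|F_2\|_{H^{-1}(O')}\leqslant C\lambda e^{-\lambda\delta/3}.\tag{3.5}$$

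In particular $-\operatorname{div}(D^1\nabla Z)+VZ=0$, where $V=\lambda/\nu+\mu_a^1-F_1/Z$ satisfies $|V|\leqslant C\lambda$.

For $x_0\in O$ and large $\lambda$, the function $u(x)=Z(x_0+\lambda^{-1/2}x)$ is a positive solution in $B(0,8)$ of a divergence form equation with uniformly bounded ellipticity ratio and potential. Meyers' interior gradient estimate [16] and Harnack's inequality [12, Theorem 8.20] give $m>2$ and $C$, independent of $x_0$ and $\lambda$, such that

$$\|\nabla u\|_{L^m(B(0,1))}\leqslant C\sup_{B(0,2)}u\leqslant C^2\inf_{B(0,2)}u.$$

Set $G_\lambda=\lambda^{-1}|\nabla\log Z|^2$. Scaling back, the integral of $G_\lambda^{m/2}$ over $B(x_0,\lambda^{-1/2})$ is at most $C\lambda^{-d/2}$. Since $C\lambda^{d/2}$ such balls cover $O$, the sequence $G_\lambda$ is bounded in $L^{m/2}(O)$. As $m/2>1$, a subsequence converges weakly to a function $G\in L^{m/2}(O)$.

**Step 4: identification.** Let $\chi\in\mathcal C_c^\infty(O)$. By Step 3 and $Z\geqslant1$, we have $\chi/Z\in H^1_0(O)$ and $\|\chi/Z\|_{H^1}\leqslant C_\chi\sqrt\lambda$. Testing (3.5) with this function gives, for $i=1,2$,

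$$\int D^i\nabla\log Z\cdot\nabla\chi-\lambda\int D^iG_\lambda\chi+\int\Big(\frac\lambda\nu+\mu_a^i\Big)\chi\longrightarrow0 .\tag{3.6}$$

The first integral is bounded by $C_\chi\sqrt\lambda$. Dividing by $\lambda$ and passing to the limit, we obtain

$$D^1G=\nu^{-1}=D^2G\quad\text{a.e. in }O.$$

Hence $D^1=D^2$ in $O$. Subtracting the two relations (3.6) now gives $\int(\mu_a^1-\mu_a^2)\chi=0$. Thus $\mu_a^1=\mu_a^2$ in $O$. □

Taking $r^1=r^2=1$ gives an identifiability result on the whole admissible set.

**Corollary 3.1.** *Let $T>T_*$, and let $(S_j)_{j\geqslant1}$ span a dense subspace of $L^2(\mathcal Q)$. Then the numbers $\int_{(0,T)\times\omega}\Lambda_\mu S_j$, $j\geqslant1$, determine $\mu\in\mathcal U_{ad}$.*

### 3.3 Generic uniqueness for Problem $(\mathcal P)$

Let $\mathcal G$ be the set of $\theta\in\Theta$ for which $(\mathcal P_\theta)$ has exactly one solution. We can now prove the main result.

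**Theorem 3.2** (Generic uniqueness of the optimal control)**.** *Assume (2.1), and let $s\geqslant1$, $\alpha\geqslant0$ and $\beta>0$.*

*i) If $T>T_*$, then $\mathcal G$ is a dense $G_\delta$ subset of $L^\infty(\mathcal Q)^s\times L^2((0,T)\times\omega)^s$.*

*ii) If $T\leqslant T_*$, then $\mathcal G$ is empty.*

*iii) Let $\theta\in\mathcal G$ have the solution $\bar\mu=(\bar\mu_a,\bar D)$. If $\theta_n\to\theta$ and $J(\theta_n,\mu^n)-\min J(\theta_n,\cdot)\to0$, then $D^n\to\bar D$ in $L^2(\Omega)$, $TV(D^n)\to TV(\bar D)$, and $\mu_a^n\rightharpoonup\bar\mu_a$ in $L^2(\Omega)$. The last convergence is strong if $\alpha>0$.*

*Proof.* By Lemma 3.1, the sets $\{\theta:\operatorname{diam}M_0(\theta)<1/n\}$ are open. Their intersection is $\mathcal G$, which is therefore a $G_\delta$ set. To prove density, let $T>T_*$, $(S,y)\in\Theta$ and $\eta\in(0,T)$.

**Step 1: uniqueness for the modified cost.** Apply Lemma 3.2 with a random source of norm at most $\eta$. We obtain $S'\in X^s$ with $\|S'-S\|\leqslant\eta$ such that (3.2) holds at $(S',y)$. Every residual $r_1^\eta(\mu)$ equals $\eta$ on $E_\eta$, so it is signed. By Theorem 3.1, $M_\eta(S',y)$ consists of a single point $\bar\mu$.

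**Step 2: return to the least squares cost.** Put $\bar w_k=\Lambda_{\bar\mu}S_k'$ and define

$$y_k'=y_k\ \text{ on }E_\eta^c,\qquad y_k'=\bar w_k-\eta\ \text{ on }E_\eta.$$

On $E_\eta$ we have $\frac12(w-y_k')^2=\eta w+\frac12(w-\bar w_k)^2+\frac12\eta^2-\eta\bar w_k$. Hence

$$J((S',y'),\mu)=J_\eta((S',y),\mu)+\frac12\sum_{k=1}^s\|\Lambda_\mu S_k'-\bar w_k\|_{L^2(E_\eta)}^2+C_0,$$

with $C_0$ independent of $\mu$. The first term on the right is minimal only at $\bar\mu$. The second is nonnegative and vanishes at $\bar\mu$. Thus $(S',y')\in\mathcal G$. By Lemma 2.1 i),

$$\|y_k'-y_k\|_Y\leqslant\|y_k\|_{L^2(E_\eta)}+C\sqrt\eta\longrightarrow0\quad\text{as }\eta\to0 .$$

This proves i).

**Step 3: proof of ii) and iii).** If $T\leqslant T_*$, then $\mathbb 1_\omega W(t)\mathbb 1_\Omega=0$ on $[0,T]$, so $\Lambda_\mu=0$ for every $\mu$. The solutions are then the minimizers of $f$, and every constant in $[D^{\min},D^{\max}]$ is an optimal $D$. This proves ii).

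In the situation of iii), Lemma 3.1 gives $\mu^n\to\bar\mu$ and $f(\mu^n)\to f(\bar\mu)$ for the whole sequence. Both terms of $f$ are lower semicontinuous, so each of them converges. If $\alpha>0$, then $B\mu_a^n$ converges weakly and its norm converges to that of its limit. It therefore converges strongly, and so does $\mu_a^n$. □

**Remark 3.1.** *The proof of i) applies to any penalty $f:\mathcal U_{ad}\to[0,\infty]$ that has compact sublevel sets and is not identically infinite.*

One generic source can be fixed in advance, and it also identifies generic exact data. For $R\in\mathbb N$, let $\mathcal K_R=\{\mu\in\mathcal U_{ad}:TV(D)\leqslant R\}$.

**Corollary 3.2.** *Let $s=1$, $\alpha\geqslant0$, $\beta>0$ and $T>T_*$. Every $S$ in a residual subset of $L^\infty(\mathcal Q)$ has the following properties.*

*i) Problem $(\mathcal P_{(S,y)})$ has a unique solution for all $y$ in a dense $G_\delta$ subset of $Y$.*

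*ii) For each $R\in\mathbb N$, the points of the compact set $\mathcal R=\{\Lambda_\mu S:\mu\in\mathcal K_R\}$ that come from exactly one $\mu\in\mathcal K_R$ form a dense $G_\delta$ subset of $\mathcal R$.*

*Proof.* Since $Y$ is separable, the Kuratowski–Ulam theorem [19, Theorem 15.1] shows that a residual subset of $X\times Y$ has residual sections over a residual set of $S$. Applied to $\mathcal G$, this gives i). By Remark 3.1, we may also require i) for each of the countably many penalties equal to $0$ on $\mathcal K_R$ and to $+\infty$ elsewhere.

Let $w\in\mathcal R$. There are data $y$ arbitrarily close to $w$ such that $\|\Lambda_\mu S-y\|$ has a unique minimizer $\bar\mu$ on $\mathcal K_R$. Then $\Lambda_{\bar\mu}S$ has only one preimage in $\mathcal K_R$, and $\|\Lambda_{\bar\mu}S-w\|\leqslant2\|y-w\|$. This proves density. The $G_\delta$ property holds because, by compactness, the points whose preimage has diameter at least $1/n$ form a closed set. □

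### 3.4 Almost sure uniqueness

A residual set can have probability zero, so we complement Theorem 3.2 with probabilistic statements.

**Theorem 3.3.** *Let $s\geqslant1$, $\alpha\geqslant0$, $\beta>0$ and $T>T_*$, and let $\sigma$ be a random source.*

*i) For every $\theta\in\Theta$, the following holds almost surely: if a solution of $(\mathcal P_{\theta+\sigma})$ has a signed residual in one of the experiments, then it is the only solution.*

*ii) Assume that $d\leqslant3$ and that $\omega_*$ is a single point, and let $\varepsilon>0$. There is a random continuous function $\mathsf n$ on $[0,T]\times\overline\omega$, independent of $\sigma$ and with $|\mathsf n|\leqslant\varepsilon$, with the following property. For every $\theta=(S,y)$ with $y_1\in\mathcal C([0,T]\times\overline\omega)$, adding $\sigma$ to $\theta$ and $\mathsf n$ to $y_1$ gives almost surely a point of $\mathcal G$.*

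*iii) Assume $\alpha>0$, with no restriction on $d$ or $\omega_*$. Let $\sigma'$ be a random datum independent of $\sigma$. For every $\theta\in\Theta$, almost surely all solutions of $(\mathcal P_{\theta+\sigma+\sigma'})$ have the same absorption coefficient.*

*Proof.* Item i) follows from Lemma 3.2, (3.2) and Theorem 3.1.

**Step 1: construction of the noise in ii).** Let $\omega_*=\{x_0\}$ and $P=(T,x_0)$. Choose continuous functions $0\leqslant h_j\leqslant1$, $j\geqslant1$, with $h_j(P)=1$, supported within distance $2^{-j^2}$ of $P$, whose integrals $m_j>0$ over $(0,T)\times\omega$ satisfy $m_{j+1}\leqslant64^{-j}m_j$. Set

$$\mathsf n=\varepsilon\sum_{j\geqslant1}2^{-j}\zeta_jh_j,$$

with new independent variables $\zeta_j$, uniform on $[0,1]$.

Fix the sources and write $w_\mu=\Lambda_\mu S_1$. Let $y^\infty=y_1+\mathsf n$, and let $y^j$ be the same sum with the series stopped at index $j$. We claim that almost surely

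$$w_\mu(P)\neq y^\infty(P)\quad\text{for every solution }\mu\text{ with first datum }y^\infty.\tag{3.7}$$

**Step 2: proof of (3.7).** The solutions with first datum $u$ are the maximizers in

$$\Phi(u)=\max_{\mu\in\mathcal U_{ad}}\big(\langle w_\mu,u\rangle_Y-H(\mu)\big),$$

where $H$ collects the terms of $J$ that do not depend on $u$. The function $\Phi$ is convex. By Lemma 2.1 iii), it is Lipschitz for the $L^1$ norm. Put $t_j=8^{-j}$ and

$$a_j^\pm=\frac{\Phi(y^j\pm t_jh_j)-\Phi(y^j)}{\pm t_jm_j}.$$

If $\mu$ is a maximizer at $y^\infty$, then $\Phi(y^\infty\pm t_jh_j)\geqslant\Phi(y^\infty)\pm t_j\langle w_\mu,h_j\rangle$. We also have

$$\|y^\infty-y^j\|_{L^1}\leqslant\varepsilon m_{j+1},\qquad|m_j^{-1}\langle w_\mu,h_j\rangle-w_\mu(P)|\leqslant C2^{-\gamma j^2}.$$

Consequently $w_\mu(P)$ belongs to the interval

$$\mathcal I_j=[a_j^--C8^{-j},\ a_j^++C8^{-j}],$$

which depends only on $\zeta_1,\dots,\zeta_j$.

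For a convex $C$-Lipschitz function $g$ on $\mathbb R$ and $t>0$, the second difference is nonnegative and

$$\int_{\mathbb R}\frac{g(x+t)-2g(x)+g(x-t)}{t}\,dx=t\big(g'(+\infty)-g'(-\infty)\big)\leqslant2Ct.$$

Apply this to $g(x)=\Phi(y^{j-1}+xh_j)/m_j$. Since $\varepsilon2^{-j}\zeta_j$ has density at most $2^j/\varepsilon$, we obtain $\mathbb E|\mathcal I_j|\leqslant C4^{-j}$. Conditionally on $\zeta_1,\dots,\zeta_j$, the variable $y^\infty(P)$ has density at most $2^{j+1}/\varepsilon$. Thus (3.7) fails with probability at most $\mathbb P(y^\infty(P)\in\mathcal I_j)\leqslant C2^{-j}$. Letting $j\to\infty$ proves the claim.

The set of sources and continuous first data for which (3.7) fails is closed, by Lemmas 2.1 and 3.1. Fubini's theorem therefore shows that (3.7) and (3.2), with $\eta=0$, hold together for almost every $(\sigma,\mathsf n)$. A continuous residual that does not vanish at $P$ is signed, so Theorem 3.1 gives ii).

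**Step 3: proof of iii).** Apply Lemma 3.2 to $\sigma+\sigma'$. By (3.1), almost surely any two solutions $\mu^0,\mu^1$ have the same residuals $r_k$ and the same adjoint states. In particular $f(\mu^0)=f(\mu^1)$.

Let $\mu^t=(1-t)\mu^0+t\mu^1$ for $0\leqslant t\leqslant1$. In (2.3), $q_1$ depends only on $r_k$, and the second equation is affine in $\mu$ when $q_1$ and $q_2$ are fixed. Hence $\Lambda_{\mu^t}^*r_k=\Lambda_{\mu^0}^*r_k$. The cross terms in the expansion of the misfit around $\mu^0$ thus vanish. Omitting the perturbed parameter from the notation, we get

$$\begin{aligned}0\leqslant J(\mu^t)-J(\mu^0)&=\frac12\sum_k\|(\Lambda_{\mu^t}-\Lambda_{\mu^0})S_k\|_Y^2+f(\mu^t)-f(\mu^0)\\&\leqslant Ct^2-\alpha t(1-t)\|B(\mu_a^1-\mu_a^0)\|_{L^2}^2 .\end{aligned}$$

Dividing by $t$ and letting $t\to0$ gives $\mu_a^0=\mu_a^1$. □

**Remark 3.2.** *Under the assumptions of ii), uniqueness is prevalent in the sense of [14] among bounded sources and continuous data. The proof of iii) also applies when $D$ is known. In that case it gives almost sure uniqueness of the optimal control for every $\alpha>0$.*

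## 4 Exceptional data

Even for $T>T_*$ and strictly positive sources, Theorem 3.2 cannot be extended to all data. As in [10, 20], the reason is a lack of convexity. The last step below adapts the duality approach to Chebyshev sets of [4].

**Proposition 4.1.** *Let $s=1$, $\alpha>0$, $\beta>0$ and $T>T_*$. For every $S$ in a dense open subset of $L^\infty(\mathcal Q)$ and every sufficiently small $\varepsilon>0$, there is a datum for which the problem with source $\varepsilon S$ has at least two solutions.*

*Proof.* The minimizers of $f$ are the pairs $(\mu_a^*,\kappa)$, where $\mu_a^*$ is unique and $\kappa\in[D^{\min},D^{\max}]$ is a constant. Write $\Lambda_\kappa$ for the corresponding operator, which makes sense for all $\kappa>0$.

**Step 1: choice of $S$.** Let $\kappa_1=D^{\min}$, $\kappa_2=D^{\max}$ and $T_*<T'<T$. Put $r=1$ and $r'=\mathbb 1_{\{t<T'\}}$. Consider the linear forms $\ell_i(S)=\langle\Lambda_{\kappa_i}S,r\rangle$ and $\ell_i'(S)=\langle\Lambda_{\kappa_i}S,r'\rangle$ on $X$.

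Theorem 3.1 with $r^2=0$ shows that a signed function has a nonzero adjoint state. So $\ell_1\neq0$, and, using the final time $T'$, also $\ell_2'\neq0$. Since $r-ar'$ is signed for every $a\in\mathbb R$, the form $\ell_1$ is not a multiple of $\ell_1'$. By Theorem 3.1 it is not a multiple of $\ell_2$ either.

It follows that $\ell_1\ell_2'-\ell_2\ell_1'$ is not identically zero. Otherwise $\ell_2$ and $\ell_1'$ would both be nonzero and one of them would vanish on $\ker\ell_1$, which we have just excluded. This quadratic form is therefore nonzero on a dense open set. For $S$ in that set, $\Lambda_{\kappa_1}S$ and $\Lambda_{\kappa_2}S$ are linearly independent.

**Step 2: the arc $\mathcal A=\{\Lambda_\kappa S:\kappa_1\leqslant\kappa\leqslant\kappa_2\}$ is not convex.** The map $\kappa\mapsto\Lambda_\kappa S$ is analytic on $(0,\infty)$, because the parabolic operator is invertible and affine in $\kappa$. It tends to $0$ as $\kappa\to\infty$, by the energy estimate and Poincaré's inequality. If $\mathcal A$ lay in an affine line, that line would contain the whole curve and hence $0$, contradicting Step 1.

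Since $\mathcal A$ has finite length, it contains no solid triangle, so it is not convex. Being closed, it contains two points whose midpoint $w_0$ is not in $\mathcal A$.

**Step 3: conclusion.** Suppose that, along a sequence $\varepsilon\to0$, the problem with source $\varepsilon S$ has a unique solution for every datum. The solution for the datum $\varepsilon y$ is the maximizer in

$$\Phi(y)=\max_\mu\big(\langle\Lambda_\mu S,y\rangle-H(\mu)\big),\qquad H(\mu)=\tfrac12\|\Lambda_\mu S\|^2+\varepsilon^{-2}(f(\mu)-\min f)\geqslant0.$$

Its state $\Lambda_\mu S$ is a subgradient of $\Phi$ at $y$, and it depends continuously on $y$ by Lemma 3.1. So $\Phi$ is differentiable, with this gradient. Testing the maximum with the two points of Step 2 gives $\langle w_0,y\rangle-\Phi(y)\leqslant C$, with $C$ independent of $y$ and $\varepsilon$.

The concave function $\langle w_0,y\rangle-\Phi(y)-\frac\varepsilon2\|y\|^2$ therefore attains its maximum at some $y_\varepsilon$. The corresponding solution $\mu^\varepsilon$ satisfies $w_0-\Lambda_{\mu^\varepsilon}S=\varepsilon y_\varepsilon$, and

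$$0\leqslant H(\mu^\varepsilon)=\langle w_0,y_\varepsilon\rangle-\Phi(y_\varepsilon)-\varepsilon\|y_\varepsilon\|^2\leqslant C-\varepsilon\|y_\varepsilon\|^2 .$$

Hence $\|w_0-\Lambda_{\mu^\varepsilon}S\|^2\leqslant C\varepsilon$ and $f(\mu^\varepsilon)-\min f\leqslant C\varepsilon^2$. By compactness, $(\mu^\varepsilon)$ has a limit point $\mu$. It minimizes $f$ and satisfies $\Lambda_\mu S=w_0$, contradicting $w_0\notin\mathcal A$. □

## 5 Conclusion

For exterior sensors and a positive Grüneisen coefficient, the existence theorem of [8] extends to existence, uniqueness and stability for generic sources and data, exactly when $T>T_*$. Neither a second experiment nor a penalty on the absorption is needed for this conclusion. Such a short recording suffices because the diffusion equation has infinite speed of propagation, so the light near the surface already depends on the whole body.

Several questions remain open. We do not know whether generic uniqueness holds for a prescribed source, or for sources confined near the surface. Almost sure uniqueness of $D$, without a sign condition on the residual, is proved only for $d\leqslant3$ and a single point of first arrival. Finally, the stability in Theorem 3.2 is qualitative, and a modulus of continuity would be useful for numerical work.
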